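# A Dichotomy for Learning Causal Structure from Overlapping Variable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

When datasets measure overlapping sets of variables, one would like a Maximal Ancestral Graph (MAG) that reproduces the independence model of each. Triantafillou's algorithm FCM is sound and complete for this problem, but neither it nor its successors have a polynomial running-time guarantee. We determine which patterns of overlap admit such a guarantee. We consider every class of study designs that is closed under dropping datasets and modules of variables, where modules contain at most $c\ge6$ variables. There are exactly three obstructions: long chains of datasets, two datasets with a large common part, and a large dataset that slightly overlaps a small one. If a class excludes all three from some size on, a new sound and complete algorithm runs on it in polynomial time, however many datasets and non-overlapping variables there are. Otherwise the problem is NP-hard on the class. In particular, it is NP-complete for two datasets that share two variables, and for chains of datasets with at most twelve variables each.

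# Chapter 1. Introduction

## 1.1 Motivation

Studies are often assembled from small modules of variables, such as questionnaire blocks or marker panels. Some attach different modules to a common core, while others rotate the modules from one wave to the next. This design is known before any data are collected, so it is natural to ask what it implies about the cost of a joint causal analysis.

Theorems 4.3.1 and 4.3.2 of [20] show that FCM finds a MAG consistent with all the datasets whenever one exists. We keep this guarantee and add another: unless P = NP, our algorithm runs in polynomial time on every class of designs, in the sense above, on which *any* algorithm does. The classes are characterized in Theorem 4.4.1.

## 1.2 Related Work

The problem has been approached by direct search in ION [18] and IOD [19], by satisfiability solving in [10, 20, 21], and by answer set programming in [13]. ION is described as NP-complete in [13]. We know of no earlier classification of the problem by its pattern of overlap.

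The closest hardness result is that of Wang and Zhou [24]: it is NP-hard to decide whether a Markov equivalence class has a member with two prescribed arrowheads. A small second dataset can prescribe arrowheads, so their result suggests one of our three obstructions. Our reduction for that case is different and attains the smallest possible overlap. For probability distributions, Vorob'ev [23] showed that margins along a chain can be combined as soon as neighbours agree. Our result on chains shows that causal structures behave very differently.

The algorithm borrows several ideas. Finite obstruction sets for trees of bounded height come from Higman [9] and Ding [2]. Using such a set without knowing it follows Fellows and Langston [5]. Our use of Ramsey's theorem is the method of indiscernibles [3]. Lemma 3.2.4 adapts Kocaoglu's $k$-closure [11].

# Chapter 2. Maximal Ancestral Graphs

## 2.1 Basic Definitions

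Mixed graphs have directed and bi-directed edges; as in [20], there is no selection bias. $\mathrm{An}(\cdot)$ is the set of ancestors of the listed vertices and sets, themselves included. A mixed graph is *ancestral* if it has no directed cycle and no bi-directed edge between a vertex and one of its ancestors.

A path is *connecting* given $\mathbf Z$ if its non-colliders are outside $\mathbf Z$ and its colliders are in $\mathrm{An}(\mathbf Z)$. If no such path joins $X$ and $Y$, then $\mathbf Z$ *separates* them, written $X\perp Y\mid\mathbf Z$. A *MAG* is an ancestral graph in which each non-adjacent pair is separated by some set. MAGs with the same separations are *Markov equivalent*. An equivalence class is represented by its *Partial Ancestral Graph* (PAG), which shows the adjacencies and all endpoint marks common to the class.

## 2.2 D-Separation

In a DAG, let $\Gamma(\mathbf S)$ be the *moral graph* on $\mathrm{An}(\mathbf S)$. Two of its vertices are joined if one is a parent of the other or if they have a common child in $\mathrm{An}(\mathbf S)$. This graph grows with $\mathrm{An}(\mathbf S)$. By [12], $X\perp Y\mid\mathbf Z$ holds if and only if every walk from $X$ to $Y$ in $\Gamma(X,Y,\mathbf Z)$ meets $\mathbf Z$. We record three standard consequences.

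**Lemma 2.2.1** *Let $X,Y\notin\mathbf Z$ be distinct vertices of a DAG.*

*(a) If $\mathbf Z$ separates $X$ and $Y$, so does $\mathbf Z\cap\mathrm{An}(X,Y)$.*

*(b) If $X\perp Y\mid\mathbf Z$, then $\mathrm{An}(X)\cap\mathrm{An}(Y)\subseteq\mathrm{An}(\mathbf Z)$. For $\mathbf Z=\varnothing$ the converse holds.*

*(c) If no subset of $\mathbf Z$ separates $X$ and $Y$, then $\Gamma(X,Y)$ has a path from $X$ to $Y$ that avoids $\mathbf Z$. If also $Y\notin\mathrm{An}(X)$, the neighbour of $Y$ on this path is a parent of $Y$.*

**Proof** (a) $\Gamma(X,Y)$ is a subgraph of $\Gamma(X,Y,\mathbf Z)$. (b) Directed paths from a vertex outside $\mathrm{An}(\mathbf Z)$ avoid $\mathbf Z$. Conversely, the source of a collider-free path is a common ancestor of its ends. (c) Apply the criterion to $\mathbf Z\cap\mathrm{An}(X,Y)$. If $Y\notin\mathrm{An}(X)$, then $Y$ has no child in $\mathrm{An}(X,Y)$. ∎

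## 2.3 Marginalization

The *margin* $\mathcal G|_{\mathbf O}$ of an ancestral graph joins $X,Y\in\mathbf O$ when no subset of $\mathbf O$ separates them. Its edges are *oriented by ancestry*: $X\to Y$ if $X\in\mathrm{An}(Y)$, and $X\leftrightarrow Y$ if neither is an ancestor of the other. We use the following results.

1. The margin is a MAG with the same separations among $\mathbf O$ as $\mathcal G$. A pair is non-adjacent in it exactly when $(\mathrm{An}(X,Y)\cap\mathbf O)\setminus\{X,Y\}$ separates the pair, so the margin is computable in polynomial time. Every MAG is a margin of a DAG [16].
2. Markov equivalence can be tested in polynomial time [1]. One can pass from a MAG to its PAG, and from a PAG to one of its members, in polynomial time [25].
3. The *latent projection* of a DAG on $\mathbf O$ has $X\to Y$ if some directed path from $X$ to $Y$ has its interior outside $\mathbf O$. It has $X\leftrightarrow Y$ if some collider-free path with arrowheads at both ends has its interior outside $\mathbf O$. It has the same separations among $\mathbf O$ as the DAG [4, 22].

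# Chapter 3. Algorithm Template-FCM

## 3.1 Problem Definition

A DAG or MAG $\mathcal G$ is *consistent* with a PAG $\mathcal P_i$ over $\mathbf O_i$ if $\mathcal G|_{\mathbf O_i}$ is a member of $\mathcal P_i$.

**Problem 1 (Find Consistent MAG [20])** *Given PAGs $\mathcal P_1,\dots,\mathcal P_N$ over $\mathbf O_1,\dots,\mathbf O_N$, find a MAG over $\mathbf O=\bigcup_i\mathbf O_i$ consistent with all of them, or report that none exists.*

We call the input *consistent* if a solution exists. By Section 2.3, solutions can be verified in polynomial time, so deciding consistency is in NP. Also, an input is consistent exactly when some DAG, possibly with latent vertices, is consistent with it.

**Definition 3.1.1** *A design is a finite family of non-empty finite sets, whose elements are called modules. A sub-design is obtained by deleting some sets, deleting some modules from all sets, and discarding empty sets. A class $\mathfrak D$ of designs is hereditary if it is closed under sub-designs and renaming.*

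*An input has type $(\mathfrak D,c)$ if its sets $\mathbf O_i$ arise from a design in $\mathfrak D$ by replacing the modules with disjoint groups of between $1$ and $c$ variables.*

**Definition 3.1.2** *Let*

$$\begin{aligned}
\mathrm{Chain}_m&=\{\{1,2\},\{2,3\},\dots,\{m-1,m\}\},\\
\mathrm{Wide}_m&=\{\{a,1,\dots,m\},\{b,1,\dots,m\}\},\\
\mathrm{Narrow}_m&=\{\{a,b\},\{b,1,\dots,m\}\}.
\end{aligned}$$

*A hereditary class is tame if, for some $m\ge3$, it contains none of these three designs.*

For example, take any number of datasets, each consisting of a common core of bounded size and boundedly many private modules. These designs and their sub-designs form a tame class. So do hierarchies of such cores with boundedly many levels.

The *co-measurement graph* joins two variables if they occur in a common $\mathbf O_i$. A *component* is the vertex set of a connected component of this graph. It is *covered* if it equals some $\mathbf O_i$.

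**Proposition 3.1.1** *For every tame $\mathfrak D$ and every $c$ there is a $d$ such that, in inputs of type $(\mathfrak D,c)$, every path in an uncovered component has at most $d$ vertices.*

**Proof** Let $m$ be as in Definition 3.1.2. Consider an inclusion-maximal set $S$ of the design in an uncovered component. By connectivity, $S$ meets a set $S'\not\subseteq S$, and by maximality $S\not\subseteq S'$. Excluding $\mathrm{Wide}_m$ gives $|S\cap S'|<m$, and excluding $\mathrm{Narrow}_m$ gives $|S\setminus S'|<m$. So every dataset in the component has fewer than $w=2mc$ variables.

Let $v_1,\dots,v_q$ be a path in the component. For each $j<q$, create a new vertex $e_j$, choose a dataset containing $v_j$ and $v_{j+1}$, and join $e_j$ to all the $v_k$ in that dataset. The resulting bipartite graph has a path on $2q-1$ vertices. It has no subgraph $K_{w,w}$, since each $e_j$ has degree below $w$.

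By the theorem of Galvin, Rival and Sands [7], a graph with no subgraph $K_{w,w}$ and a sufficiently long path, in terms of $w$ and $m$, has an induced path on $2m$ vertices. Such a path gives variables $x_1,\dots,x_m$ and $m-1$ datasets whose intersections with these variables are the pairs $\{x_j,x_{j+1}\}$. No two of the $x_j$ belong to exactly the same datasets, so they lie in different modules. Then $\mathrm{Chain}_m$ is a sub-design, which is excluded. Hence $q$ is bounded. ∎

## 3.2 Preliminaries

**Definition 3.2.1** *A labelled tree is a finite rooted tree in which each node at depth $j$ carries a possibly empty set of PAGs over subsets of $\{1,\dots,j\}$. The root has depth $1$. The label of a node $u$ is read as a set of PAGs over nodes, with $k$ standing for the node at depth $k$ on the root path of $u$. A graph fits the tree if it contains all the nodes and is consistent with all these PAGs. The tree is consistent if some DAG fits it.*

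Each dataset is a clique of the co-measurement graph, so it lies on one root path of a depth-first search tree of its component. Storing each PAG at its deepest variable turns the component into a labelled tree.

An *embedding* of labelled trees is an injection that preserves depths and labels and maps root paths onto root paths. Any tree that embeds in a consistent tree is consistent, since the remaining nodes can be treated as latent.

**Lemma 3.2.1** *For every $d$ there is an $h(d)$ such that every inconsistent labelled tree of height at most $d$ has an embedded inconsistent tree with at most $h(d)$ nodes.*

**Proof** Higman's lemma [9] says that finite sequences over a well-quasi-order are well-quasi-ordered by termwise domination along a subsequence. A subtree rooted at depth $j$ consists of a label from a finite set and a finite list of subtrees rooted at depth $j+1$. By induction on $j=d,d-1,\dots,1$, embedding is a well-quasi-order. The minimal inconsistent trees form an antichain, so there are finitely many up to isomorphism. ∎

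**Definition 3.2.2** *The $h$-template $K$ of a labelled tree $T$ is formed from the leaves upwards. At each node, group the already processed subtrees immediately below it by isomorphism, respecting labels and stars. Replace each group with at least $h$ members by one member, and star that member's root.*

*For a finite set $S$ of integers, $K[S]$ is the labelled tree in which every starred subtree is repeated once for each element of $S$. Its nodes are the tuples $(u;i_1,\dots,i_r)$, where $u\in K$ has $r$ starred nodes on its root path and the indices $i_1,\dots,i_r$ lie in $S$. We write $K[n]$ for $K[\{1,\dots,n\}]$.*

**Lemma 3.2.2** *Let $T$ have $n$ nodes, height at most $d$, and $h$-template $K$.*

*(a) The size of $K$ is bounded in terms of $d$ and $h$.*

*(b) $K[h]$ embeds in $T$, and $T$ embeds in $K[n]$.*

*(c) If $h\ge h(d)$ and $K[h]$ is consistent, then $K[n']$ is consistent for every $n'$.*

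**Proof** (a) Below a node, each isomorphism type occurs either fewer than $h$ times or once with a star. By induction from depth $d$, the number and the sizes of the types are bounded.

(b) Use the same induction and the fact that a replaced group has between $h$ and $n$ members. The second embedding is obtained by numbering the members of each replaced group.

(c) Consider a tree with at most $h$ nodes embedded in $K[n']$. Each of its nodes has at most one index more than the node above it, so at most $h$ indices occur. Renaming them embeds the tree in $K[h]$, so it is consistent. Apply Lemma 3.2.1. ∎

This reduces consistency to an instance of bounded size. It remains to construct a MAG over all the variables.

**Definition 3.2.3** *The shape of a tuple of nodes of $K[S]$ consists of the underlying nodes of $K$ and all the relations $<$, $=$, $>$ among the indices. A table for $K$ gives a truth value to each of the following statements:*

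1. *for each shape of a pair of distinct nodes, "the first is an ancestor of the second";*
2. *for each shape of a tuple of $2$ to $d+2$ distinct nodes, "the first two are separated by the rest".*

The number of tables depends only on $K$ and $d$.

**Lemma 3.2.3** *If $K[n']$ is consistent for every $n'$, then for every $n$ there are a DAG that fits $K[n]$ and a table that is correct for this DAG on all tuples from $K[n]$.*

**Proof** Take a DAG that fits $K[n']$. A shape with $e$ distinct indices and an $e$-element subset of $\{1,\dots,n'\}$ together determine a tuple. Each table entry therefore defines a two-colouring of the $e$-element subsets, by the truth of its statement in the DAG. There are finitely many such colourings, and $e\le d(d+2)$. By Ramsey's theorem [15], for large $n'$ there is an $n$-element set $S$ on whose subsets each of them is constant. Identify $K[S]$ with $K[n]$ through the increasing bijection of indices. ∎

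**Definition 3.2.4** *Let $\mathbf Q$ be a set of vertices of a DAG $\mathcal D$, and let $\mathcal Z$ be a family of subsets of $\mathbf Q$ closed under taking subsets. The closure of $\mathcal D$ is the graph on $\mathbf Q$ that joins $X$ and $Y$ unless a member of $\mathcal Z$ containing neither of them separates them. Its edges are oriented by ancestry in $\mathcal D$.*

**Lemma 3.2.4** *The closure $\mathcal G$ is ancestral and contains $\mathcal D|_{\mathbf Q}$. For every $\mathbf Z\in\mathcal Z$, the same pairs from $\mathbf Q$ are separated by $\mathbf Z$ in $\mathcal G$ as in $\mathcal D$.*

**Proof** Ancestry in $\mathcal G$ implies ancestry in $\mathcal D$, so $\mathcal G$ is ancestral. It contains every edge of $\mathcal D|_{\mathbf Q}$ with the same marks. Hence every connection in $\mathcal D$ holds in $\mathcal G$.

Conversely, let $X=U_0,\dots,U_r=Y$ be a connecting path given $\mathbf Z$ in $\mathcal G$. Its vertices belong to $\mathrm{An}(X,Y,\mathbf Z)$ in $\mathcal G$, and so also in $\mathcal D$. No subset of $\mathbf Z\setminus\{U_j,U_{j+1}\}$ separates $U_j$ and $U_{j+1}$ in $\mathcal D$. Lemma 2.2.1(c) joins them by a path in $\Gamma(U_j,U_{j+1})\subseteq\Gamma(X,Y,\mathbf Z)$ whose interior avoids $\mathbf Z$.

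Concatenate these paths. The resulting walk visits $\mathbf Z$ only at junctions $U_j$ that are colliders on the original path. Such a $U_j$ is an ancestor in $\mathcal D$ of neither $U_{j-1}$ nor $U_{j+1}$. Its two neighbours on the walk are therefore parents of $U_j$, and so are equal or joined. No two such visits are consecutive, since the two vertices would be parents of each other. Skipping all these visits gives a walk that avoids $\mathbf Z$. ∎

## 3.3 Algorithm *Template-FCM*

The closure depends only on ancestor relations and on separations given members of $\mathcal Z$. When these members have at most $d$ elements, it can be computed from a table. The algorithm tries every table and verifies the outcome, so it does not need to know $h(d)$.

```
Algorithm 1: Template-FCM
Input: PAGs P_1, ..., P_N over O_1, ..., O_N
Result: a consistent MAG, or ∅

for each component Q do
    if Q = O_i for some i then
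        M_Q ← a member of P_i
        if M_Q is inconsistent with a PAG inside Q then return ∅
    else
        T ← labelled depth-first search tree of Q
        Z ← all subsets of the sets O_i inside Q
        for h = 1, 2, ... until M_Q has been set do
            K ← h-template of T
            name the nodes of T by their images in K[|Q|]
            if no MAG over the nodes of K[h] fits K[h] then return ∅
            for each table for K do
                G ← closure on Q with respect to Z, read from the table
                if G is ancestral and its margin on Q fits T then
                    M_Q ← that margin
return the disjoint union of the graphs M_Q
```

### 3.3.1 Soundness and Completeness

**Theorem 3.3.1 (soundness)** *Any graph returned by Algorithm 1 is a consistent MAG. If the algorithm returns $\varnothing$, the input is inconsistent.*

**Proof** Each $\mathcal M_{\mathbf Q}$ is verified, and a disjoint union of MAGs is a MAG with the same separations inside each part. If $\mathbf Q=\mathbf O_i$, the margin on $\mathbf Q$ of any solution is Markov equivalent to the chosen member of $\mathcal P_i$. So the first rejection is correct. The second is correct because $K[h]$ embeds in $T$. ∎

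**Theorem 3.3.2 (completeness and running time)** *Algorithm 1 halts on every input and returns a MAG whenever the input is consistent. If paths in uncovered components have at most $d$ vertices, its running time is at most $f(d)$ times a fixed polynomial in the input size, for some function $f$.*

**Proof** Suppose that the loop reaches $h=h(d)$ and does not reject. By Lemmas 3.2.2 and 3.2.3, some table is correct for a DAG that fits $K[|\mathbf Q|]$, and hence fits $T$. For this table, $\mathcal G$ is the closure of that DAG. By Lemma 3.2.4, it is ancestral and has the required separations inside every $\mathbf O_i\subseteq\mathbf Q$. So $\mathcal M_{\mathbf Q}$ is set. Thus the algorithm halts, and completeness follows from Theorem 3.3.1.

There are at most $h(d)$ rounds per component. The exhaustive search on $K[h]$ and the number of tables are bounded in terms of $d$. The template and the names of the nodes are computed in polynomial time, without building $K[|\mathbf Q|]$. Since $|\mathcal Z|\le2^dN$, each closure takes $O(2^dN|\mathbf Q|^2)$ table look-ups. Verification is polynomial. ∎

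## 3.4 The Pairwise Causal Graph

The Pairwise Causal Graph of [20] joins two variables if they are adjacent in some solution. It shows an endpoint mark if all solutions containing the edge agree on that mark.

**Corollary 3.4.1** *For tame $\mathfrak D$ and fixed $c$, the adjacencies and endpoint marks of the Pairwise Causal Graph of a consistent input of type $(\mathfrak D,c)$ are computable in polynomial time.*

**Proof** If $X$ and $Y$ lie in different components, add any of the three possible edges between them to the output of Algorithm 1. The edge is a bridge, so the graph remains ancestral and no separation within a component changes. Its margin on $\mathbf O$ is a solution containing the edge.

Now let $X$ and $Y$ lie in one component. An edge keeps its marks in every margin that contains both its ends, so the other components can be ignored. If the component equals $\mathbf O_i$, the answer is read from $\mathcal P_i$.

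Otherwise, make $X$ the root and $Y$ the only node at depth two. Attach each other node to its nearest former predecessor outside $\{X,Y\}$, or to $Y$ if there is none. Every dataset still lies on a root path, and the height grows by at most two.

Fix one of the three edges. Consider only trees with a single node at depth two, and never star that node. Add to the definition of "fits" that the margin on the nodes of the tree contains the chosen edge. This property passes to embedded trees, so the proofs of Lemmas 3.2.1–3.2.3 apply. The closure keeps the edge by Lemma 3.2.4. Algorithm 1 then decides whether the edge occurs in a solution. ∎

# Chapter 4. Results

## 4.1 Two Datasets with a Wide Overlap

The first two reductions are from 3-colourability, which is NP-complete [8]. Let $H$ be a graph with vertex set $\mathbf V$, and let $\mathbf B=\{b_1,b_2,b_3\}$.

**Lemma 4.1.1** *Let $\mathbf V,\mathbf B,\mathbf Z$ be disjoint sets of vertices of a DAG, with $s\in\mathbf Z$. Suppose that $u\perp v\mid\mathbf Z$ for every edge $uv$ of $H$. Suppose also that, for every $v\in\mathbf V$, some path from $s$ to $v$ in $\Gamma(s,v)$ meets $\mathbf B$ and meets $\mathbf Z$ only in $s$. Then $H$ is 3-colourable.*

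**Proof** Colour $v$ with a member of $\mathbf B$ on its path. If $u$ and $v$ have the same colour, the final segments of their paths form a walk from $u$ to $v$ in $\Gamma(u,v,\mathbf Z)$ that avoids $\mathbf Z$. So $uv$ is not an edge of $H$. ∎

**Theorem 4.1.1** *Consistency is NP-complete for two datasets, each of which has three variables missing from the other.*

**Proof** Let $\mathbf A=\{a_1,a_2,a_3\}$. The input consists of the PAGs of two graphs, where $j$ ranges over $1,2,3$ and $v$ over $\mathbf V$.

- $\mathcal G_1$, over $\{s\}\cup\mathbf A\cup\mathbf V$, has the edges $s\to a_j\to v$ and $s\to v$. It also has $u\leftrightarrow v$ for every non-edge $uv$ of $H$.
- $\mathcal G_2$, over $\{s\}\cup\mathbf B\cup\mathbf V$, has the edges $s\to b_j\to v$. It also has $u\leftrightarrow v$ for all distinct $u,v\in\mathbf V$.

Both are MAGs. In $\mathcal G_1$, $s$ separates the $a_j$ from each other, and $\{s\}\cup\mathbf A$ separates the ends of each edge of $H$. In $\mathcal G_2$, $s$ separates the $b_j$ from each other, and $\mathbf B$ separates $s$ from each $v$.

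Given a proper colouring $\chi$, form the DAG with edges $s\to b_j\to a_j\to v$ and $b_{\chi(v)}\to v$. Add a latent common parent for each non-edge of $H$. Every edge of $\mathcal G_1$ and $\mathcal G_2$ appears in the corresponding latent projection and is oriented by ancestry.

The separations listed above also hold in this DAG. For an edge $uv$ of $H$, delete $\{s\}\cup\mathbf A$ from $\Gamma(u,v)$. Then $u$ is connected only to $b_{\chi(u)}$ and its latent parents, and likewise for $v$. The other separations are immediate. So the DAG is consistent.

Conversely, take a consistent DAG. Since $s$ and $v$ are adjacent in $\mathcal G_1$, Lemma 2.2.1(c) gives a path between them in $\Gamma(s,v)$ that avoids $\mathbf A$. It meets $\mathbf B$, because $s\perp v\mid\mathbf B$. Apply Lemma 4.1.1 with $\mathbf Z=\{s\}\cup\mathbf A$. ∎

## 4.2 Two Datasets with a Narrow Overlap

Two PAGs that share at most one variable are always consistent, since gluing two DAGs at a single vertex changes no separation within either. The next theorem is therefore sharp.

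**Theorem 4.2.1** *Consistency is NP-complete for two datasets that share two variables, even when one PAG is fixed and has five variables.*

**Proof** Add three isolated vertices to $H$. The input consists of the PAGs of two graphs.

- $\mathcal G_1$ has the edges $s\to v\to t$ and $r_v\to v$ for $v\in\mathbf V$, where the $r_v$ are new variables. It also has $u\leftrightarrow v$ for every non-edge of $H$.
- $\mathcal G_2$ has the edges $s\to b_j\to t$ for $j=1,2,3$.

In $\mathcal G_1$, the set $\mathbf V$ separates $t$ from $s$ and from each $r_v$. The empty set separates $r_v$ from everything but $v$ and $t$, and $s$ separates the ends of each edge of $H$. In $\mathcal G_2$, $s$ separates the $b_j$ from each other, and $\mathbf B$ separates $s$ from $t$. So both are MAGs.

If $H$ is 3-colourable, choose a colouring $\chi$ that uses all three colours. Form the DAG with edges $s\to b_j$, $b_{\chi(v)}\to v$ and $r_v\to v\to t$, and with a latent common parent for each non-edge. It has all the listed separations, and its margins are $\mathcal G_1$ and $\mathcal G_2$.

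Conversely, take a consistent DAG. The variable $r_v$ shares an ancestor with $v$, but not with $s$ or with any other $u\in\mathbf V$. So $v$ is an ancestor of neither $s$ nor $u$. Both $\mathbf V$ and $\mathbf B$ are minimal separators of $s$ and $t$, so they lie in $\mathrm{An}(s,t)$ by Lemma 2.2.1(a). Hence $\mathbf V\subseteq\mathrm{An}(t)$, and every walk from $s$ to $t$ in $\Gamma(s,t)$ meets both $\mathbf V$ and $\mathbf B$.

For $x,y\ne s$, write $x\sim y$ if $x=y$ or $x\not\perp y\mid s$. Thus $b_j\not\sim b_k$ for $j\ne k$. Extending a walk in the moral graph along a directed path shows that

$$x\sim y,\quad x\notin\mathrm{An}(s),\quad x\in\mathrm{An}(x')\quad\Longrightarrow\quad x'\sim y.\tag{1}$$

*Step 1: if $u,v\in\mathbf V$ are distinct, $u\sim v$ and $v\in\mathrm{An}(b_1)$, then $u\in\mathrm{An}(b_1)$.*

By (1), $b_2\not\sim v$ and $b_3\not\sim v$. By (1) again, $u\notin\mathrm{An}(b_2,b_3)$. Also $b_1\notin\mathrm{An}(s,u,v)$, because $v$ is a proper ancestor of $b_1$. Suppose that $u\notin\mathrm{An}(b_1)$. Then the following four walks in $\Gamma(s,t)$ avoid $\mathbf B$.

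1. A path from $s$ to a parent of $b_1$, given by Lemma 2.2.1(c) with $\mathbf Z=\{b_2,b_3\}$.
2. A directed path from $v$ to $b_1$, reversed and with $b_1$ removed. Each of its vertices $x$ satisfies $x\sim v$.
3. A path from $v$ to $u$ that is connecting given $s$. It lies in $\mathrm{An}(s,u,v)$, and each of its vertices $x\ne s$ satisfies $x\sim v$.
4. A directed path from $u$ to $t$.

Any two parents of $b_1$ are joined in $\Gamma(s,t)$. So these pieces form a walk from $s$ to $t$ that avoids $\mathbf B$, a contradiction.

*Step 2: no member of $\mathbf V$ is in $\mathrm{An}(\mathbf B)$.*

Suppose that one is, say in $\mathrm{An}(b_1)$. An isolated vertex $v_0$ of $H$ satisfies $v_0\sim v$ for all $v\in\mathbf V$. Two applications of Step 1 give $\mathbf V\subseteq\mathrm{An}(b_1)$.

Any two proper ancestors of $s$ are dependent given $s$, so we may assume that $b_2\notin\mathrm{An}(s)$. Then $b_2\in\mathrm{An}(t)$. Follow a path from $s$ to $b_2$ in $\Gamma(s,b_2)$, and then a directed path to $t$. This walk meets some $w\in\mathbf V$. Either $w\in\mathrm{An}(b_2)\cap\mathrm{An}(b_1)$, or $b_2\in\mathrm{An}(w)\subseteq\mathrm{An}(b_1)$. In both cases (1) gives $b_1\sim b_2$, a contradiction.

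By Step 2, each $v\in\mathbf V$ has a directed path to $t$ that avoids $\mathbf B$. A path from $s$ to $v$ in $\Gamma(s,v)$ exists by Lemma 2.2.1(c), and it must therefore meet $\mathbf B$. Apply Lemma 4.1.1 with $\mathbf Z=\{s\}$. ∎

## 4.3 Chains of Small Datasets

A chain might seem suited to dynamic programming. However, local separations can force variables from distant datasets onto one causal path, where they must be aligned with each other.

**Theorem 4.3.1** *Consistency is NP-complete for inputs whose design is a chain and whose modules have at most six variables.*

**Proof** We reduce from the following NP-complete problem [6; 8, problem SR9]: given non-empty binary strings and a number $L$, is there a string of length $L$ that contains each of them as a contiguous substring? We may assume that $L$ is positive and at most their total length.

*Construction.* Let $\Sigma=\{\#,x,y\}$, and encode $0$ as $xy$ and $1$ as $yx$. A *row* is a sequence of subsets of $\Sigma$.

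- The *frame row* starts with $\{\#\}$ and continues with $L$ repetitions of $\{x,y\},\{\#\}$.
- The row of a string starts with $\{\#\}$. It continues with $\{x\},\{y\},\{\#\}$ for each bit $0$, and with $\{y\},\{x\},\{\#\}$ for each bit $1$.

List a frame row, the rows of all the strings, and a second frame row. Give a row of $q$ sets $q+1$ consecutive modules, and put one further module between successive rows. Number the modules $1,\dots,m$.

Module $i$ contains the variables $s_i,t_i,p_i^\#,p_i^x,p_i^y$. If it belongs to a row, it also contains a *marker* $a_i$. The sets of a row correspond, in order, to its pairs of consecutive markers. We write $\Sigma_i$ for the set of the pair $a_i,a_{i+1}$.

Let $\mathbf O_i$ be the union of modules $i$ and $i+1$. It contains one or two markers. The ancestral graph $\mathcal G_i$ over $\mathbf O_i$ has the directed path

$$s_{i+1}\to s_i\to(\text{the markers of }\mathbf O_i\text{, in order})\to t_i\to t_{i+1}$$

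and the edges $p_i^\sigma\to p_{i+1}^\sigma$. It also has $p_i^\sigma\leftrightarrow z$ for every $\sigma\in\Sigma$ and every $z$ that is a marker of $\mathbf O_i$ or equals $t_i$, with three exceptions.

- If both $a_i$ and $a_{i+1}$ exist, then $p_i^\sigma\leftrightarrow a_{i+1}$ is present only for $\sigma\in\Sigma_i$.
- The edge $p_i^\#\leftrightarrow z$ is absent if $z$ is the first marker of a frame row.
- The edge $p_i^\#\leftrightarrow t_i$ is absent if $\mathbf O_i$ contains the last marker of a frame row.

Let $\mathcal P_i$ be the PAG with the separations of $\mathcal G_i$.

*From a superstring to a DAG.* Let $c_1,\dots,c_L$ be the codes of the bits of a superstring. Insert the markers into the word

$$xy\ \#\#\ c_1\ \#\#\ c_2\ \#\#\ \cdots\ c_L\ \#\#\ xy$$

as follows. The markers of a frame row go immediately before and after each $\#\#$. For a string, choose one occurrence and put markers before, inside and after each of its codes. Put its first marker in the middle of the preceding $\#\#$ and its last marker in the middle of the following one. Order markers that fall in the same place arbitrarily.

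The set of letters between $a_i$ and $a_{i+1}$ is now $\Sigma_i$. All three letters occur before and after every marker, except that only $x$ and $y$ precede the first marker of a frame row or follow its last.

Form a directed path through $s_m,\dots,s_1$, then one vertex for each symbol of the word (markers included), then $t_1,\dots,t_m$. Add the paths $p_1^\sigma\to\dots\to p_m^\sigma$. Give each occurrence of a letter $\sigma$ its own latent parent, which is also a parent of $p_1^\sigma$. These latent vertices are the only ones with two children. The latent projection on $\mathbf O_i$ is therefore $\mathcal G_i$, and the DAG is consistent.

*From a DAG to a superstring.* Take any consistent DAG. The statements below can be read from the graphs $\mathcal G_i$. To check them, note that on a path that does not end in $p_{i+1}^\sigma$, the vertex $p_i^\sigma$ can be interior only as a collider.

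- **(S1)** $s_m\not\perp t_m$, $\ s_{i+1}\perp t_{i+1}\mid t_i$, and $s_{i+1}\perp t_i\mid s_i$.
- **(S2)** For each marker, $s_i\perp t_i\mid a_i$, $\ s_i\perp p_i^x$, and $a_i\not\perp p_i^x$.
- **(S3)** For consecutive markers, $s_i\perp a_{i+1}\mid a_i$. Moreover, $p_{i+1}^\sigma\perp a_{i+1}\mid a_i$ if and only if $\sigma\notin\Sigma_i$.
- **(S4)** $p_{i+1}^\sigma\perp t_{i+1}\mid t_i$ and $p_{i+1}^\sigma\perp t_{i+1}\mid p_i^\sigma$.
- **(S5)** $p_1^\#\perp a_1$ and $p_e^\#\perp t_e\mid a_e$, where $a_e$ is the last marker of the first row.

*Step 1: all markers lie on one directed path.* Let $\Pi$ be a collider-free path from $s_m$ to $t_m$. A vertex that separates two vertices of $\Pi$ must lie between them on $\Pi$. By (S1) and downward induction, $\Pi$ visits $s_m,\dots,s_1,t_1,\dots,t_m$ in this order.

By (S2), $a_i$ lies between $s_i$ and $t_i$. By (S2) and Lemma 2.2.1(b), $a_i\notin\mathrm{An}(s_i)$. So $a_i$ comes strictly after the source of $\Pi$. By (S3), $a_i$ precedes $a_{i+1}$.

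Let $z_1\to z_2\to\dots\to t_m$ be the part of $\Pi$ that starts at its source. It contains all markers and all the $t_i$. For $\ell\in\mathrm{An}(t_m)$, let $\mathrm{pos}(\ell)$ be the least $k$ with $\ell\in\mathrm{An}(z_k)$. Then $\mathrm{pos}(z_k)=k$. Define

$$E_i^\sigma=\{\mathrm{pos}(\ell):\ell\in\mathrm{An}(t_i)\cap\mathrm{An}(p_i^\sigma)\},\qquad I_i=\big(\mathrm{pos}(a_i),\mathrm{pos}(a_{i+1})\big].$$

By Lemma 2.2.1(b), statements (S4) and (S5) give

$$E_1^\sigma\supseteq E_2^\sigma\supseteq\cdots\supseteq E_m^\sigma,\qquad E_e^\#\subseteq\big(\mathrm{pos}(a_1),\mathrm{pos}(a_e)\big].\tag{2}$$

*Step 2: $E_{i+1}^\sigma$ meets $I_i$ if and only if $\sigma\in\Sigma_i$.* The two sets meet exactly when $p_{i+1}^\sigma$ and $a_{i+1}$ have a common ancestor outside $\mathrm{An}(a_i)$. If they have one, then $\sigma\in\Sigma_i$ by Lemma 2.2.1(b) and (S3).

Conversely, let $\sigma\in\Sigma_i$, and take a path from $a_{i+1}$ to $p_{i+1}^\sigma$ that is connecting given $a_i$. Suppose that it meets $\mathrm{An}(a_i)$, first at $w$. Then $w\ne a_i$, since $a_i$ could occur only as a collider, preceded by one of its parents. The segment up to $w$ has no colliders, so it lies in $\mathrm{An}(a_{i+1},w)=\mathrm{An}(a_{i+1})$.

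Continue from $w$ along a directed path to a parent of $a_i$. The path $\Pi$ also leads from $s_i$ to a parent of $a_i$, inside $\mathrm{An}(s_i,a_i)$. Together these give a walk from $a_{i+1}$ to $s_i$ in $\Gamma(s_i,a_i,a_{i+1})$ that avoids $a_i$, contrary to (S3).

So the connecting path avoids $\mathrm{An}(a_i)$. It is therefore collider-free, and its source is the required ancestor.

*Step 3: every row is aligned with the first.* For each interval $I_i$ and each $\sigma\in\Sigma_i$, choose a *$\sigma$-witness* in $E_{i+1}^\sigma\cap I_i$. By (2) and Step 2:

> $(*)$ If a $\sigma$-witness lies in an interval $I_i$ of an earlier row, then $\sigma\in\Sigma_i$.

Call the intervals of the first row $J_0,R_1,J_1,\dots,R_L,J_L$, where the $J_k$ have the set $\{\#\}$. Let $g_0<\dots<g_q$ be the $\#$-witnesses of a later row. By (2) and $(*)$, each $g_j$ lies in some $J_{k_j}$. Between $g_{j-1}$ and $g_j$ lies an $x$-witness, which belongs to no $J_k$. So $k_{j-1}<k_j$.

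For the last row $q=L$, and hence $k_j=j$. That row thus has a $\#$-witness in every $J_k$ and an $x$-witness in every $R_k$.

For the row of a string, suppose that $k_j\ge k_{j-1}+2$. Then witnesses of the last row for $x,\#,x$ occur in this order between $g_{j-1}$ and $g_j$. This stretch is covered by four intervals of the string's row, and only one of them admits $x$. By $(*)$, that interval contains both $x$-witnesses. It then contains the $\#$-witness too, contrary to $(*)$. Hence $k_j=k_0+j$.

*Step 4: the strings agree.* Write the $j$th bit of each string at location $k_0+j\in\{1,\dots,L\}$, using the $k_0$ of its row. Suppose that two rows write at location $k$.

The later row's $x$- and $y$-witnesses for this bit lie between a point of $J_{k-1}$ and a point of $J_k$. By $(*)$ they lie in $R_k$. They are therefore between the earlier row's two $\#$-witnesses for this location. By $(*)$ again, they lie in that row's $x$-interval and $y$-interval respectively. So the two rows order $x$ and $y$ alike, and they write the same bit.

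Filling the unused locations arbitrarily gives a superstring of length $L$. ∎

## 4.4 The Dichotomy

**Theorem 4.4.1** *Let $\mathfrak D$ be a hereditary class of designs, and fix $c\ge6$.*

1. *If $\mathfrak D$ is tame, Algorithm 1 solves Find Consistent MAG in polynomial time on inputs of type $(\mathfrak D,c)$. The degree of the polynomial does not depend on $\mathfrak D$ or $c$.*
2. *Otherwise, deciding consistency is NP-hard on inputs of type $(\mathfrak D,c)$. Unless P = NP, no polynomial-time algorithm finds a solution, even if the input is promised to be consistent.*

**Proof** Part 1 follows from Proposition 3.1.1 and Theorems 3.3.1 and 3.3.2.

If $\mathfrak D$ is not tame, one of the three families of Definition 3.1.2 has arbitrarily large members in $\mathfrak D$. By heredity, $\mathfrak D$ contains the whole family. Theorem 4.1.1 uses the designs $\mathrm{Wide}_m$, with modules $\mathbf A$, $\mathbf B$ and singletons. Theorem 4.2.1 uses the designs $\mathrm{Narrow}_m$, with modules $\mathbf B$, $\{s,t\}$ and singletons. Theorem 4.3.1 uses the designs $\mathrm{Chain}_m$. In each case modules have at most six variables, which gives NP-hardness.

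Finally, a polynomial-time algorithm for consistent inputs would decide consistency: run it up to its time bound and verify its output. ∎

## 4.5 Conclusions and Future Work

Three patterns of overlap account for all the worst-case difficulty of Find Consistent MAG on hereditary classes of modular designs. A single sound and complete algorithm is polynomial on every class that excludes them.

Several questions remain. The proof gives no explicit bound on $f(d)$, and we make no claim that the algorithm is faster than a SAT solver in practice. It returns one solution, whereas the formula of [20] describes all of them. Corollary 3.4.1 does not decide whether an edge is solid, that is, present in every solution. Part 1 of Theorem 4.4.1 holds for every $c$, but we do not know the smallest $c$ for which Part 2 holds. Like [20], we assume that the input PAGs are free of statistical errors.
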